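\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\run}{\widehat\Pi_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Valid Inference without Mixing for\\
Multivariate L\'evy Adaptive B-Spline Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Credible intervals in L\'evy adaptive regression are computed from one finite
run of a reversible-jump sampler, with no guarantee that the run has
converged. We prove that convergence is not needed. For multivariate L\'evy
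adaptive B-spline regression we establish a Bernstein--von Mises theorem for
the histogram of a single run of polynomial length, started from the empty
model. It holds for every response vector, jointly over all linear functionals
whose weights have bounded variation, and it applies to instances on which the
sampler needs $\exp(n^{1/8})$ steps to mix. Under the usual scaling of the
coefficient prior, the expected number of basis functions must lie between
$n^{1/3}$ and $n$. Both limits are sharp up to logarithmic factors. With
suitable tuning, one run estimates the regression function at the minimax rate,
up to logarithms, over bounded-variation and Besov classes with low-order
interactions. It also gives semiparametrically efficient intervals in the
partially linear model.
\end{abstract}

\section{Introduction}

Let responses $y_1,\dots,y_n$ be recorded at $x_1,\dots,x_n\in[0,1]^p$, and
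consider the model
\[
y_i=f(x_i)+\varepsilon_i,\qquad
\varepsilon_i\overset{\rm iid}{\sim}\mathcal N(0,\sigma^2).
\]
Multivariate L\'evy adaptive B-spline regression (MLABS), introduced by Park,
Lee and Oh \cite{PLO}, writes $f$ as a sum of a Poisson number of
tensor-product B-splines, each with its own predictors, degrees and knots. As
in L\'evy adaptive regression kernels \cite{WCT}, the posterior is explored by
a reversible-jump chain \cite{Green}, and the reported intervals are quantiles
of one run. The usual justification of such an interval has two steps: the
posterior is calibrated, and the run has converged to the posterior. Neither
step has been established for MLABS, and we show that the second can be false.
Three lines of work bear on the problem.

\paragraph{Posterior asymptotics.}
Oh, Park and Lee \cite{OPL} proved near-minimax contraction for the univariate
model. Contraction does not imply coverage. Bernstein--von Mises theorems are
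known in multiscale spaces \cite{CN,Ray} and in semiparametric models
\cite{BK,CR}, but adaptive priors can bias even linear functionals \cite{CR}.
The theorem of Ro\v ckov\'a \cite{Roc} for tree priors uses self-similarity to
exclude this. These results concern the exact posterior.

\paragraph{Mixing-time bounds.}
Polynomial mixing is known when the whole posterior is nearly Gaussian
\cite{BC}. It is also known for variable selection and Bayesian CART under
conditions on the design or the signal \cite{YWJ,KR}. Tree samplers can also be
slow \cite{KR,Ronen,Tan}. A free-knot dictionary has nearly collinear elements
and represents the same function in many ways, so the identifiability
conditions behind the positive results are not available.

\paragraph{Guarantees without mixing.}
Rabinovich et al.\ \cite{RRJW} bound the mixing time of a single function in
terms of the spectrum of the chain. Closest to our approach, Liu et al.\
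\cite{LMRRW} observed that a slowly mixing chain still becomes locally
stationary, and so inherits those properties of its target that hold for local
reasons. Their applications are to optimization and weak recovery. We use the
same principle for calibrated inference, which requires the location and spread
of the output to be correct to $o(n^{-1/2})$.

\bigskip
We obtain four results for a random-scan form of the MLABS sampler. First, for
any design, responses and hyperparameters, most draws of a polynomial-length
run match the data on every box to within a logarithmic multiple of the noise.
Second, when the expected number of basis functions is in a suitable range, the
histogram of the run obeys a finite-sample Bernstein--von Mises theorem. Third,
the run satisfies an oracle inequality and is efficient in the partially linear
model, the model of the environmental application in \cite{PLO}. Fourth, the
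range is sharp, and the theorem applies where mixing fails. To our knowledge,
these are the first coverage and efficiency guarantees for the output of a
trans-dimensional sampler that do not rest on its convergence.

Section~\ref{sec:bg} fixes the model and Section~\ref{sec:comp} the sampler.
Section~\ref{sec:theory} states the results and Section~\ref{sec:disc}
discusses their limits. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:bg}

\subsection{Model specification}

An \emph{atom} $\psi$ specifies a product $B_\psi$ of at most $K\le p$
univariate B-splines in distinct predictors. Let $\pi$ be the structural prior
of \cite{PLO} with equal predictor weights and knot domain $[-E,1+E]$, where
$E>0$. We assume that interaction order $K$ has positive probability and that
the set $S$ of degrees contains $0$. A factor of degree zero is the indicator
of $[\xi_1,\xi_2)$, and its ordered knots are uniform.

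We identify a function with its vector of values at the design points, and
write $b_\psi$ for the vector of $B_\psi$. The norm $\|\cdot\|$ and inner
product on $\R^n$ are Euclidean and unnormalized. The model is
\[
y\sim\mathcal N(\mu,\sigma^2I),\qquad \mu=\theta z+f,\qquad
f=\sum_{j=1}^J\beta_jB_{\psi_j},
\]
\[
J\sim{\rm Poi}(\bar J),\qquad \psi_j\overset{\rm iid}{\sim}\pi,\qquad
\beta_j\overset{\rm iid}{\sim}\mathcal N(0,\phi^2),\qquad
\theta\sim\mathcal N(0,\phi_0^2).
\]
Here $z\in\R^n$ is an optional linear covariate, and $z=0$ gives ordinary
regression. The count is restricted to $0\le J\le J_{\max}$. The variance has
an inverse-gamma prior restricted to a fixed range
$0<\underline\sigma\le\sigma\le\overline\sigma$, which may be a single point.
We write $\Pi$ for the posterior.

We treat $\bar J$ and $\phi$ as tuning parameters. In \cite{PLO}, $\bar J$ has
a gamma hyperprior and $\phi^2$ is proportional to $1/\bar J$. We call
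$\phi^2\asymp1/\bar J$ the \emph{usual scaling}. We omit the fixed intercept of
\cite{PLO}. Theorems~\ref{thm:multi} and~\ref{thm:bvm} hold for every $y$, so
they also hold after centering.

\subsection{Boxes and variation}

A \emph{box} is a product of intervals in $[0,1]^p$ that restricts at most $K$
coordinates. Let $\cA$ be the family of nonempty sets $\{i:x_i\in Q\}$ with $Q$
a box, so that $|\cA|\le(pn^2)^K$. Put
\[
\|v\|_\cA=\max_{A\in\cA}|\ip{v}{\one_A}|,\qquad
V(g)=\inf\Big\{|\nu|(\text{all boxes}):\ g=\int\one_Q\,\nu(dQ)\Big\},
\]
where $\nu$ ranges over signed measures. Then
\begin{equation}\label{eq:dual}
|\ip gv|\le V(g)\,\|v\|_\cA .
\end{equation}
The variation $V(g)$ is finite when $g$ is a sum of right-continuous components
that have at most $K$ arguments and bounded Hardy--Krause variation \cite{AD}.
Smooth components and jumps along boxes are both allowed.

\section{Posterior Computation}\label{sec:comp}

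The transition kernel is $P=\frac12I+\frac18(P_1+P_2+P_3+P_4)$, with the
following moves.
\begin{enumerate}
\item $P_1$ picks one of $\theta,\beta_1,\dots,\beta_J$ uniformly and draws it
from its full conditional.
\item $P_2$ is the collapsed birth/death move of \cite{PLO}. Birth and death
are each attempted with probability $1/2$.
\item $P_3$ draws $\sigma$ from its full conditional.
\item $P_4$ is any kernel that preserves $\Pi$, such as a mixture of knot
updates and degree--knot refresh moves.
\end{enumerate}
A birth proposes $\psi$ from a density $q$ with respect to $\pi$, which may
depend on the current state. It is rejected if $J=J_{\max}$. Otherwise it is
accepted with probability
\[
\min\Big\{1,\frac{\bar J\,{\rm BF}(\psi)}{(J+1)\,q(\psi)}\Big\},\qquad
{\rm BF}(\psi)=\Big(1+\frac{\phi^2\|b_\psi\|^2}{\sigma^2}\Big)^{-1/2}
\exp\frac{\ip{b_\psi}{y-\mu}^2}{2\sigma^2(\|b_\psi\|^2+\sigma^2/\phi^2)},
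\]
and the new coefficient is drawn from its full conditional. A death picks an
atom uniformly and uses the reciprocal ratio. We assume $q\ge q_0>0$. The
residual-guided proposal of \cite{PLO} satisfies this once it is mixed with the
prior with weight $q_0$.

The output of a run $X_0,X_1,\dots,X_T$ is its empirical distribution,
\[
\run(W)=\frac1T\sum_{t=1}^T\one\{X_t\in W\}.
\]
Let $H$ be the logarithm of the $L^2(\Pi)$ norm of the density of $X_0$ with
respect to $\Pi$. The \emph{cold start} is $\Pi(\,\cdot\mid J=0)$. For it,
$H\le\bar J+\|y\|^2/\underline\sigma^2$; see Appendix~\ref{sec:prelim}.

\section{Theoretical Results}\label{sec:theory}

Fix a tolerance $0<\delta<1$ and suppose that
$J_{\max}\ge8\bar J/\delta+4(n+\|y\|^2/\underline\sigma^2)$. Let $\Delta$ be
the smallest positive difference between two observed values of a predictor,
with $\Delta=1$ if there is none. The size of the problem is
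\[
N=n+p+J_{\max}+\bar J^{-1}+\phi+\phi^{-1}+\Delta^{-1}+q_0^{-1}
+\delta^{-1}+\|z\|,\qquad L=\log N .
\]
Constants $C,c>0$ may change from line to line. They depend only on the fixed
features of the prior, namely $K$, $S$, $E$, $\phi_0$, $\underline\sigma$,
$\overline\sigma$ and the order weights, and on constants named in the
hypotheses. We say that \emph{the run satisfies} an assertion if, whenever
\[
T\ge N^C(1+H),
\]
it holds with probability at least $1-e^{-N}$ over the randomness of the
sampler. Theorems~\ref{thm:multi}--\ref{thm:plm} also hold with $\Pi$ in place
of $\run$.

\subsection{Accuracy on all boxes}

\begin{theorem}[Multiscale accuracy]\label{thm:multi}
For every design, every $y$ and all $\bar J,\phi>0$, the run satisfies
\[
\run\Big\{\Big|\sum_{i\in A}(\mu_i-y_i)\Big|\le C\sqrt{L(|A|+\phi^{-2})}
\ \text{ for all }A\in\cA\Big\}\ge1-9\delta .
\]
\end{theorem}

Take $\phi\asymp1$ and let the data have Gaussian errors and an arbitrary mean.
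Most draws then estimate the average over every subgroup $A$ with error
$O(\sqrt{L/|A|})$, even if $p>n$. Multiscale estimators impose constraints of
this type by construction \cite{DK}. Here the birth moves enforce them.

\subsection{A Bernstein--von Mises theorem for one run}

Suppose that for a constant $C_0$ and some $n_0\ge1$, every box $Q$ satisfies
\begin{equation}\label{eq:design}
\#\{i:x_i\in Q\}\le C_0\,n\,{\rm vol}(Q)+n_0 .
\end{equation}
Define
\[
D=L^C\Big(\frac{p^Kn\phi}{\delta\bar J}+\frac1\phi+\sqrt{n_0}\Big),
\qquad U^D=\{v\in\R^n:\ \inf_{u\in U}\|v-u\|_\cA\le D\}.
\]

\begin{theorem}[Gaussian approximation of the output]\label{thm:bvm}
Assume \eqref{eq:design} and let $Z\sim\mathcal N(0,I_n)$. For every $y$ and
every Borel set $U\subset\R^n$, the run satisfies
\[
\run\Big\{\frac{\mu-y}{\sigma}\in U\Big\}\le\Pr(Z\in U^D)+9\delta .
\]
Moreover, for every function $a$ with $\|a\|>0$, the run satisfies
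\begin{equation}\label{eq:ks}
\sup_{t\in\R}\Big|\run\Big\{\frac{\ip a{\mu-y}}{\sigma\|a\|}\le t\Big\}
-\Phi(t)\Big|\le10\delta+\frac{D\,V(a)}{\|a\|},
\end{equation}
where $\Phi$ is the standard normal distribution function.
\end{theorem}

Applying the first bound to complements gives the matching lower bound. Since
$\|Z\|_\cA$ is at least of order $\sqrt n$, the theorem is informative when
$D=o(\sqrt n)$. It then describes the joint law of all box sums. For fixed $p$
and the usual scaling, the first two terms of $D$ are
$n\bar J^{-3/2}+\bar J^{1/2}$ up to logarithms. This gives the range
\[
n^{1/3}\ll\bar J\ll n .
\]

The first term has a simple heuristic explanation. Suppose that the current
atoms approximate every box with squared error $u$. A new atom then pays an
Occam factor of about $(\phi\sqrt u)^{-1}$, so at least
$m\approx\bar J/(\phi\sqrt u)$ atoms are present whatever the data. These
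reduce the error to $u\approx n/m$, and the two relations balance at
$\sqrt u\approx n\phi/\bar J$. Lemma~\ref{lem:var} proves this bound using only
births of single atoms, which is why it remains valid for a chain that has not
mixed.

\subsection{Rates, coverage and efficiency}\label{sec:asym}

In this subsection $p$ and $q_0$ are fixed and the pairs $(x_i,z_i)$ are
i.i.d. The $x_i$ have a bounded density, and
\[
y_i=\theta_0z_i+f_0(x_i)+\varepsilon_i,\qquad f_0\in L^2([0,1]^p),
\]
with independent $\mathcal N(0,\sigma_0^2)$ errors and
$\sigma_0\in[\underline\sigma,\overline\sigma]$. We take $1\le\bar J\le n$,
$n^{-1/2}\le\phi\le n^{-c}$ for some $c>0$, and $J_{\max}=n^2$. The chain runs
for $T\ge n^C$ steps from the cold start. Limits are in probability over the
data and the sampler. Put
\[
D_n=(\log n)^C\Big(\frac{n\phi}{\bar J}+\frac1\phi\Big),\qquad
\cR_n(f)=(\log n)^C(n\phi^2+\bar J)
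+\inf_g\big\{n\|f-g\|_{L^2}^2+D_nV(g)\big\}.
\]

\begin{theorem}[Oracle inequality]\label{thm:rate}
Let $z=0$ and $\cR_n(f_0)=o(n)$. For every $M_n\to\infty$ and $t>0$,
\[
\run\{\|f-f_0\|^2>M_n\cR_n(f_0)\}\to0,\qquad
\run\{|\sigma-\sigma_0|>t\}\to0 .
\]
\end{theorem}

\begin{theorem}[Partially linear model]\label{thm:plm}
Let $z_i=f_1(x_i)+v_i$ be bounded, with $\E(v_i\mid x_i)=0$ and
$\E v_i^2=\tau^2>0$. Put $\widetilde\theta=\theta_0+\ip v\varepsilon/\|v\|^2$.
If $\cR_n(f_0)+\cR_n(f_1)=o(\sqrt n)$, then
\[
\sup_{t\in\R}\big|\run\{\sqrt n(\theta-\widetilde\theta)\le t\}
-\Phi(t\tau/\sigma_0)\big|\to0 .
\]
\end{theorem}

The variance $\sigma_0^2/\tau^2$ is the semiparametric efficiency bound
\cite{BK}. Thus the median of the sampled values of $\theta$ is efficient, and
their equal-tailed intervals have asymptotically exact coverage. The prior
contains no estimate of the confounding function $f_1$, and no correction is
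applied to the draws.

\begin{corollary}\label{cor:rates}
Let $z=0$ and let $f_0$ be a sum of $L^2$ components with at most $K$ arguments
each. Let $V(a)<\infty$ and $\E a(x_i)^2>0$. In each case below, the
equal-tailed intervals of the run for $n^{-1}\sum_ia(x_i)f(x_i)$ have
asymptotically exact coverage.
\begin{enumerate}
\item[(a)] The scaling is the usual one and $\bar J=n^\gamma$ with
$1/3<\gamma<1$. No smoothness is required.
\item[(b)] $V(f_0)<\infty$ and $\bar J=1/\phi=n^{1/3}$. Here
$\cR_n(f_0)/n=O\{n^{-2/3}(\log n)^C\}$.
\item[(c)] The components lie in the Besov space $B^s_{2,\infty}$ with $0<s<K$,
and $\phi=n^{-s/(2s+K)}$, $\bar J=n\phi^2$. Here
$\cR_n(f_0)/n=O\{n^{-2s/(2s+K)}(\log n)^C\}$.
\end{enumerate}
The rate condition of Theorem~\ref{thm:plm} holds if both $f_0$ and $f_1$ are
as in (b), or both are as in (c) with $s>K/2$.
\end{corollary}

The rates in (b) and (c) are minimax up to logarithms, and linear estimators
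cannot attain the rate in (b) \cite{DJ,FGS}. Calibration therefore costs no
power of $n$ in estimation. This is the plug-in property of Bickel and Ritov
\cite{BR}, up to logarithms, for the output of the sampler.

\subsection{Sharpness and slow mixing}

In this subsection $K=1$, $S=\{0\}$, $z=0$, $\sigma=1$ is known, and
$\phi^2=1/\bar J\le1$. Outside the range found above, the Gaussian
approximation fails even for the exact posterior.

\begin{theorem}[Sharpness of the range]\label{thm:sharp}
Let $p=1$ and $x_i=i/n$.
\begin{enumerate}
\item[(a)] Let $\bar J^{3/2}\log n=o(\sqrt n)$ and generate the data from
$f_0=n^{-1/2}\one_{(1/2,1]}$. Then
$\Pi(f\text{ is constant on the design})\to1$ in probability. Equal-tailed
intervals for the difference between the means of the two halves therefore have
coverage tending to zero.
\item[(b)] Let $\bar J/n\to\infty$ and $y_i=2n\bar J^{1/2}$ for all $i$. Then
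$\Pi(\|\mu-y\|_\cA\ge\bar J^{1/2}/2)\to1$, whereas $\|Z\|_\cA=O_P(\sqrt n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Slow mixing inside the range]\label{thm:slow}
Let $\bar J=\sqrt n$, $J_{\max}=n^2$ and $\delta=1/\log n$, and fix $q_0$.
Suppose that $P_4$ adds, removes or replaces at most one atom. There are
designs and responses with $N\le n^C$ and $D=o(\sqrt n)$, and an initial law
with $H\le\log3$, for which the following holds. With probability tending to
one, the chain spends its first $\exp(n^{1/8})$ steps in a fixed set of
posterior probability at most $1/2$.
\end{theorem}

On these instances Theorem~\ref{thm:bvm} applies after polynomially many steps,
although the chain has not visited half of the posterior mass.

\section{Discussion}\label{sec:disc}

The results separate two uses of a reversible-jump run. Statements about which
basis functions are present can be wrong for an exponentially long time.
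Statements about averages and linear coefficients become valid in polynomial
time, provided that the prior supplies enough atoms. Making the prior very
sparse can destroy this validity.

The exponent in the running time is not optimized and gives no practical
stopping rule. We analyze a random scan, whereas \cite{PLO} uses a fixed sweep,
and we hold $\bar J$ and the predictor weights fixed. The tuning in
Corollary~\ref{cor:rates}(b) and (c) depends on the function class.
Theorem~\ref{thm:sharp}(b) uses growing responses. Intervals for the value of
$f$ at a single point are not covered.

\begin{thebibliography}{99}\small
\bibitem{AD} Aistleitner, C. and Dick, J. (2015). Functions of bounded
variation, signed measures, and a general Koksma--Hlawka inequality.
\emph{Acta Arith.} 167.
\bibitem{Amit} Amit, Y. (1996). Convergence properties of the Gibbs sampler for
perturbations of Gaussians. \emph{Ann. Statist.} 24.
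\bibitem{Bach} Bach, F. (2017). On the equivalence between kernel quadrature
rules and random feature expansions. \emph{J. Mach. Learn. Res.} 18.
\bibitem{BC} Belloni, A. and Chernozhukov, V. (2009). On the computational
complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.} 37.
\bibitem{BK} Bickel, P. J. and Kleijn, B. J. K. (2012). The semiparametric
Bernstein--von Mises theorem. \emph{Ann. Statist.} 40.
\bibitem{BR} Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which
can be ``plugged-in''. \emph{Ann. Statist.} 31.
\bibitem{CN} Castillo, I. and Nickl, R. (2014). On the Bernstein--von Mises
phenomenon for nonparametric Bayes procedures. \emph{Ann. Statist.} 42.
\bibitem{CR} Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises
theorem for smooth functionals in semiparametric models.
\emph{Ann. Statist.} 43.
\bibitem{CS} Curry, H. B. and Schoenberg, I. J. (1966). On P\'olya frequency
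functions IV. \emph{J. Analyse Math.} 17.
\bibitem{DHL} Dalalyan, A., Hebiri, M. and Lederer, J. (2017). On the
prediction performance of the Lasso. \emph{Bernoulli} 23.
\bibitem{DK} Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings
and multiresolution. \emph{Ann. Statist.} 29.
\bibitem{DJ} Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via
wavelet shrinkage. \emph{Ann. Statist.} 26.
\bibitem{FGS} Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate
extensions of isotonic regression and total variation denoising via entire
monotonicity and Hardy--Krause variation. \emph{Ann. Statist.} 49.
\bibitem{Green} Green, P. J. (1995). Reversible jump Markov chain Monte Carlo
computation and Bayesian model determination. \emph{Biometrika} 82.
\bibitem{KR} Kim, J. and Ro\v ckov\'a, V. (2023). On mixing rates for Bayesian
CART. arXiv:2306.00126.
\bibitem{LP} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson
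Process}. Cambridge University Press.
\bibitem{LMRRW} Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu,
D. X. (2024). Locally stationary distributions: a framework for analyzing
slow-mixing Markov chains. arXiv:2405.20849.
\bibitem{OPL} Oh, J., Park, S. and Lee, J. (2026). Posterior contraction of
L\'evy adaptive B-spline regression in Besov spaces. arXiv:2605.19610.
\bibitem{PLO} Park, S., Lee, J. and Oh, J. Multivariate L\'evy adaptive
B-spline regression. arXiv:2108.11863.
\bibitem{RRJW} Rabinovich, M., Ramdas, A., Jordan, M. I. and Wainwright, M. J.
(2020). Function-specific mixing times and concentration away from
equilibrium. \emph{Bayesian Anal.} 15.
\bibitem{Ray} Ray, K. (2017). Adaptive Bernstein--von Mises theorems in
Gaussian white noise. \emph{Ann. Statist.} 45.
\bibitem{Roc} Ro\v ckov\'a, V. (2019). On semi-parametric Bernstein--von Mises
theorems for BART. arXiv:1905.03735.
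\bibitem{Ronen} Ronen, O., Saarinen, T., Tan, Y. S., Duncan, J. and Yu, B.
(2022). A mixing time lower bound for a simplified version of BART.
arXiv:2210.09352.
\bibitem{Tan} Tan, Y. S., Ronen, O., Saarinen, T. and Yu, B. (2024). On the
computational efficiency of Bayesian additive regression trees: an asymptotic
analysis. arXiv:2406.19958.
\bibitem{WCT} Wolpert, R. L., Clyde, M. A. and Tu, C. (2011). Stochastic
expansions using continuous dictionaries: L\'evy adaptive regression kernels.
\emph{Ann. Statist.} 39.
\bibitem{Wu} Wu, L. (2000). A deviation inequality for non-reversible Markov
processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36.
\bibitem{YWJ} Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the
computational complexity of high-dimensional Bayesian variable selection.
\emph{Ann. Statist.} 44.
\end{thebibliography}

\appendix
\section{Proofs of the Theoretical Results}\label{sec:proofs}

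\subsection{Notation and basic identities}\label{sec:prelim}

We use two properties of the dictionary. First, B-splines are unimodal
\cite{CS} and take values in $[0,1]$. Integrating over the level sets of each
factor gives
\begin{equation}\label{eq:hull}
V(B_\psi)\le1,\qquad b_\psi\in{\rm conv}(\{0\}\cup\{\one_A:A\in\cA\}).
\end{equation}
Second,
\begin{equation}\label{eq:mass}
\pi\{\psi:b_\psi=\one_A\}\ge cp^{-K}\Delta^{2K}\qquad(A\in\cA).
\end{equation}
Indeed, choose $K$ predictors including those that define $A$, take all degrees
zero, and put the knots just outside the range of $A$ in each predictor, within
distance $\min(\Delta,E)$.

Let $\eta=\{\psi_1,\dots,\psi_J\}$ be the \emph{configuration} and
$b_j=b_{\psi_j}$. Arguments about $\eta$ are conditional on $\sigma$. Dividing
$y$, the coefficients, $\phi$ and $\phi_0$ by $\sigma$ changes only constants,
so in those arguments we take $\sigma=1$. Put
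\[
R=\Big(I+\phi_0^2zz^\top+\phi^2\sum_jb_jb_j^\top\Big)^{-1},\qquad r=Ry .
\]
With hats denoting conditional means given $\eta$, Gaussian conjugacy gives
\begin{equation}\label{eq:conj}
\mu\mid\eta\sim\mathcal N(y-r,I-R),\qquad
\widehat\beta_j=\phi^2\ip{b_j}r,\qquad \widehat\theta=\phi_0^2\ip zr .
\end{equation}
The posterior of $\eta$ is the capped Poisson process weighted by
$w(\eta)=\det(R)^{1/2}e^{-y^\top Ry/2}$. Since
$w(\eta)\le w(\varnothing)e^{\|y\|^2/2}$, we have
$\Pi(J=0\mid\sigma)\ge e^{-\bar J-\|y\|^2/2}$. This proves the bound on $H$ for
the cold start.

The Sherman--Morrison formula gives, with $b=b_\psi$,
\begin{equation}\label{eq:rho}
\rho(\psi,\eta):=\frac{w(\eta+\psi)}{w(\eta)}
=(1+\phi^2b^\top Rb)^{-1/2}\exp\frac{\ip br^2}{2(b^\top Rb+\phi^{-2})}.
\end{equation}
In terms of $\ell_j=\phi^2b_j^\top Rb_j$, it also gives
\begin{equation}\label{eq:rhoj}
\rho(\psi_j,\eta-\psi_j)=(1-\ell_j)^{1/2}
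\exp\frac{\widehat\beta_j^2}{2\phi^2(1-\ell_j)}.
\end{equation}
Mecke's formula \cite[Theorem 4.1]{LP}, applied with the weight $w$, yields the
Georgii--Nguyen--Zessin identity. For $F\ge0$ and posterior expectation $\E$,
\begin{equation}\label{eq:gnz}
\E\sum_{\psi\in\eta}F(\psi,\eta-\psi)
=\bar J\,\E\Big[\one\{J<J_{\max}\}\int F(\psi,\eta)\rho(\psi,\eta)\,
\pi(d\psi)\Big].
\end{equation}

Let $\cE(F)=\E[F(I-P)F]$, and define $\cE_i\ge0$ in the same way from $P_i$.
Then $\cE=\frac18\sum_i\cE_i$. For a function $G$ of the configuration, put
\[
\cE_{\rm b}(G)=\E\Big[\one\{J<J_{\max}\}
\int\{G(\eta+\psi)-G(\eta)\}^2\pi(d\psi)\Big].
\]
Call a set $\cB$ of configurations \emph{$\alpha$-repelling} if
\[
\E[G^2\one_\cB]\le\alpha\,\E G^2+N^C\cE_{\rm b}(G)
\quad\text{for all square-integrable }G.
\]
The levels $\alpha$ add under unions of polynomially many sets.

\subsection{Proof of Theorem \ref{thm:multi}}

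The first lemma is a discrete-time form of the Feynman--Kac bound of \cite{Wu}.

\begin{lemma}[Occupation times]\label{lem:fk}
Suppose that $\E[F^2\one_W]\le\alpha\E F^2+\Lambda\cE(F)$ for all
$F\in L^2(\Pi)$. Then $\Pi(W)\le\alpha$ and
$\Pr\{\run(W)>\alpha+\delta\}\le\exp\{H-T\delta/(2\Lambda)\}$.
\end{lemma}

\begin{proof}
The first claim is the case $F=1$. Since $2P-I$ is a contraction of $L^2(\Pi)$,
we have $\E(PF)^2\le\E F^2-\cE(F)$. With $u=(\one_W-\alpha)/(2\Lambda)$,
\[
\E(PF)^2\le\E[(1-2u)F^2]\le\E(e^{-u}F)^2 .
\]
Hence $F\mapsto P(e^uF)$ is a contraction. Apply it $T$ times to the constant
$1$ and integrate against the initial density. This shows that
$\exp\sum_{t=1}^Tu(X_t)$ has mean at most $e^H$. Markov's inequality finishes
the proof.
\end{proof}

\begin{lemma}[Reduction to configurations]\label{lem:transfer}
Suppose that $\cB_\sigma$ is $3\delta$-repelling for each $\sigma$, and that
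$\Pi(W\mid\sigma,\eta)\le\alpha$ whenever $\eta\notin\cB_\sigma$. Then
$\Pi(W)\le\alpha+8\delta$, and $\run(W)\le\alpha+8\delta$ except with
probability at most $\exp(H-T/N^C)$.
\end{lemma}

\begin{proof}
We may assume $\alpha\le1$. Fix $\sigma$ and put $G=\E(F\mid\eta)$. We first
show that
\begin{equation}\label{eq:collapse}
\E(F-G)^2+\cE_{\rm b}(G)\le N^C\{\cE_1(F)+\cE_2(F)\}.
\end{equation}
For the first term we use the argument of Amit \cite{Amit}. Divide the
coefficients by their prior standard deviations. Given $\eta$, they are
Gaussian with precision $\Omega\succeq I$ and $\Omega_{jj}\le N^C$. After
whitening, the $j$th Gibbs update averages along the unit vector
$u_j=\Omega^{1/2}e_j/\Omega_{jj}^{1/2}$, and
$\sum_ju_ju_j^\top\succeq N^{-C}I$. On Hermite polynomials of order $k\ge1$
this update acts as
\[
(I-u_ju_j^\top)^{\otimes k}\preceq(I-u_ju_j^\top)\otimes I^{\otimes(k-1)}.
\]
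Averaging over the $J+1\le N$ indices shows that $P_1$ has spectral gap at
least $N^{-C}$ given $\eta$. Thus $\E(F-G)^2\le N^C\cE_1(F)$.

Next, ${\rm BF}\ge(1+n\phi^2)^{-1/2}$ and $q\ge q_0$. So from every state with
$J<J_{\max}$, accepted births have density at least $N^{-C}$ with respect to
$\pi$. It follows that
\[
N^{-C}\cE_{\rm b}(G)\le\cE_2(G)\le2\cE_2(F)+4\E(F-G)^2,
\]
which proves \eqref{eq:collapse}.

The hypotheses give
$\E[G^2\one_W]\le(\alpha+3\delta)\E F^2+N^C\cE_{\rm b}(G)$. Also
$F^2\le(1+\delta)G^2+(1+\delta^{-1})(F-G)^2$. The kernels $P_1$ and $P_2$ do
not change $\sigma$, so we may integrate over $\sigma$ to obtain
$\E[F^2\one_W]\le(\alpha+7\delta)\E F^2+N^C\cE(F)$. Now apply
Lemma~\ref{lem:fk}.
\end{proof}

\begin{lemma}[Escape by a birth]\label{lem:flow}
Let $\cB\subset\{J<J_{\max}\}$. For $\eta\in\cB$ let
$\kappa(\cdot,\eta)\le N^C$ be a probability density with respect to $\pi$, and
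put $\kappa(\cdot,\eta)=0$ otherwise. Suppose that for every $\eta$,
\begin{equation}\label{eq:inflow}
\sum_{\psi\in\eta}\frac{\kappa(\psi,\eta-\psi)}{\bar J\rho(\psi,\eta-\psi)}
\le\frac\alpha2 .
\end{equation}
Then $\cB$ is $\alpha$-repelling.
\end{lemma}

\begin{proof}
Integrate $G(\eta)^2\le2G(\eta+\psi)^2+2\{G(\eta+\psi)-G(\eta)\}^2$ against
$\kappa(\psi,\eta)\pi(d\psi)$ and take expectations. By \eqref{eq:gnz} and
\eqref{eq:inflow}, the first term contributes at most $\alpha\E G^2$. The
second contributes at most $2N^C\cE_{\rm b}(G)$.
\end{proof}

\begin{lemma}[Superfluous atoms and large residuals]\label{lem:two}
Put $\Gamma=\sum_j(\ell_j+\widehat\beta_j^2/\phi^2)$. For a sufficiently large
constant $C_1$, the sets
\begin{align*}
\cB_1&=\{J\ge\max(8\bar J/\delta,\,4\Gamma)\},\\
\cB_2&=\{J<J_{\max},\ \ip r{\one_A}^2>C_1L(\one_A^\top R\one_A+\phi^{-2})
\text{ for some }A\in\cA\}
\end{align*}
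are $\delta$-repelling. Moreover, $\cB_1$ contains $\{J=J_{\max}\}$.
\end{lemma}

\begin{proof}
Since $\phi^2\sum_jb_jb_j^\top\preceq R^{-1}$, we have $\sum_j\ell_j\le n$ and
$\sum_j\widehat\beta_j^2/\phi^2\le\|y\|^2$. This gives the last assertion.

On $\cB_1$, at least $J/2\ge4\bar J/\delta$ atoms satisfy
$\ell_j+\widehat\beta_j^2/\phi^2\le1/2$. For these, \eqref{eq:rhoj} is at most
$2$. Therefore
\[
G(\eta)^2\one_{\cB_1}\le\frac{\delta}{2\bar J}
\sum_{\psi\in\eta}\one\{\rho(\psi,\eta-\psi)\le2\}
\big[G(\eta-\psi)^2+\{G(\eta)-G(\eta-\psi)\}^2\big].
\]
By \eqref{eq:gnz}, the right side has mean at most
$\delta\{\E G^2+\cE_{\rm b}(G)\}$.

For $\eta\in\cB_2$, take the first violating $A$ in a fixed order, and let
$\kappa(\cdot,\eta)$ be the normalized indicator of $\{b_\psi=\one_A\}$. By
\eqref{eq:mass}, $\kappa\le N^C$. By \eqref{eq:rho}, $\rho\ge N^{C_1/2-C}$ on
its support. The sum in \eqref{eq:inflow} has at most $N$ terms, so it is at
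most $\delta/2$ if $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Let $\eta\notin\cB_1\cup\cB_2$. By \eqref{eq:conj} and $R\preceq I$, each
$\ip{\mu-y}{\one_A}$ is Gaussian with squared mean at most
$C_1L(|A|+\phi^{-2})$ and variance at most $|A|$. A union bound over $\cA$
shows that the asserted event fails with conditional probability at most
$\delta$. Apply Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bvm}}

Put $\Sigma=\int b_\psi b_\psi^\top\pi(d\psi)$. The next lemma bounds the ridge
leverage of a box, in the sense of \cite{Bach}, by a standard hyperbolic-cross
expansion.

\begin{lemma}[Approximation by prior averages]\label{lem:approx}
Assume \eqref{eq:design}. There is a constant $C_2$ such that, for
$t\ge L^{C_2}n_0$ and $\omega=L^{2C_2}p^Kn/t^2$,
\[
\one_A^\top(I+\omega\Sigma)^{-1}\one_A\le t\qquad(A\in\cA).
\]
\end{lemma}

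\begin{proof}
We may assume $t\le n$. The ridge identity states that
\begin{equation}\label{eq:ridge}
v^\top(I+\omega\Sigma)^{-1}v=\min_{h\in L^2(\pi)}
\Big\{\Big\|v-\int h\,b_\psi\,d\pi\Big\|^2+\omega^{-1}\int h^2d\pi\Big\}.
\end{equation}
On the design, $\one_A$ is a signed sum of at most $2^K$ orthant indicators.
After relabeling the predictors, it suffices to treat
$v=\prod_{l\le K}\one\{x_l\ge c_l\}$ with $c_l\in[0,1]$. Consider the
degree-zero atoms on these predictors whose right knots exceed $1$. They are the
orthants $\prod_l\one\{x_l\ge\xi_l\}$, and under $\pi$ their corners
$\xi\in(-E,1)^K$ have density at least $cp^{-K}$.

Let $F_{l,j}$ be the distribution function of the uniform law on
$[c_l-E2^{-j},c_l]$. It decreases to $\one\{x_l\ge c_l\}$ as $j\to\infty$. Put
$d_{l,0}=F_{l,0}$ and $d_{l,j}=F_{l,j}-F_{l,j-1}$. Then
\[
v=\sum_{\mathbf j\in\mathbb N_0^K}\prod_ld_{l,j_l},\qquad
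\sum_j|d_{l,j}|\le2 .
\]
For $j\ge1$, $d_{l,j}$ vanishes outside $[c_l-2E2^{-j},c_l]$, and these
intervals are nested.

Keep the terms with $\sum_lj_l\le m$. The remainder is bounded by $2^K$ and is
supported on at most $(m+1)^K$ boxes of volume at most $C2^{-m}$. There are at
most $(m+1)^K$ retained terms. Each is an integral of orthants against a signed
Lebesgue density in $\xi$ whose squared $L^2$ norm is at most $C2^m$. By
\eqref{eq:design} and \eqref{eq:ridge},
\[
\one_A^\top(I+\omega\Sigma)^{-1}\one_A
\le C(m+1)^{2K}\{n2^{-m}+n_0+p^K2^m/\omega\}.
\]
Take $m=\lceil\log_2(L^{C_2}n/t)\rceil$. The expression in braces is at most
$4tL^{-C_2}$, and $m\le(C_2+2)L$. Since $L\ge2$, a large $C_2$ gives the claim.
\end{proof}

For $\lambda>0$ define
\[
R_\lambda=\Big(I+\lambda^{-1}\sum_jb_jb_j^\top\Big)^{-1},\qquad
u^*_\lambda=\max_{A\in\cA}\one_A^\top R_\lambda\one_A .
\]
Both are nondecreasing in $\lambda$, and $R\preceq R_\lambda$ for
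$\lambda\ge\phi^{-2}$. The following lemma is the main step. Its statement and
its proof place no condition on $y$.

\begin{lemma}[The atoms resolve every box]\label{lem:var}
Assume \eqref{eq:design}. For a sufficiently large constant $C_3$, put
\[
\lambda_0^{1/2}=L^{C_3}\{p^Kn\phi/(\delta\bar J)+\phi^{-1}+n_0^{1/2}\}.
\]
Then $\cB_3=\{J<J_{\max},\ u^*_{\lambda_0}>\lambda_0\}$ is $\delta$-repelling.
\end{lemma}

\begin{proof}
Let $k=\lceil\log|\cA|\rceil+2\le CL$. For $\eta\in\cB_3$, let $\lambda$ be the
largest number of the form $2^i\lambda_0$, $i\ge0$, with
$u^*_\lambda>\lambda/k$. It exists and is less than $nk$. Since
$u^*_\lambda\le u^*_{2\lambda}\le2\lambda/k$, the set $\cB_3$ is covered by
$O(L)$ sets
\[
\cB^\lambda=\{J<J_{\max},\ \lambda/k<u^*_\lambda\le2\lambda/k\}.
\]
Fix $\lambda$. Take $\omega$ from Lemma~\ref{lem:approx} with
$t=\lambda/(16k)$, so that $\omega\le L^Cp^Kn/\lambda^2$. Define
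\[
u_A(\eta)=\one_A^\top R_\lambda\one_A,\qquad
\Psi(\eta)=\sum_{A\in\cA}u_A(\eta)^k,\qquad
\gamma(\psi,\eta)=1-\frac{\Psi(\eta+\psi)}{\Psi(\eta)}\in[0,1].
\]
We apply Lemma~\ref{lem:flow} with $\kappa=\gamma/\int\gamma\,d\pi$ on
$\cB^\lambda$.

\emph{Step 1: a random birth reduces $\Psi$.} Let $\eta\in\cB^\lambda$ and
$b=b_\psi$. By \eqref{eq:hull}, $b^\top R_\lambda b\le2\lambda/k\le\lambda$. We
have $u_A(\eta+\psi)=(1-\tau_A)u_A(\eta)$, where, by Cauchy--Schwarz,
\begin{equation}\label{eq:tau}
\tau_A=\frac{(\one_A^\top R_\lambda b)^2}{u_A(\lambda+b^\top R_\lambda b)}
\le\frac{b^\top R_\lambda b}{\lambda+b^\top R_\lambda b}\le\frac2{k+2}.
\end{equation}
Lemma~\ref{lem:approx}, Cauchy--Schwarz and $R_\lambda^2\preceq R_\lambda$ give
\[
u_A^2\le t\,\one_A^\top R_\lambda(I+\omega\Sigma)R_\lambda\one_A
\le t\,(u_A+\omega\one_A^\top R_\lambda\Sigma R_\lambda\one_A).
\]
If $u_A\ge e^{-2}u^*_\lambda$, then $u_A\ge2t$, and hence
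$\one_A^\top R_\lambda\Sigma R_\lambda\one_A\ge u_A/\omega$. For these $A$ we
obtain $\int\tau_A\,d\pi\ge1/(2\lambda\omega)$. The remaining $A$ contribute at
most a fraction $|\cA|e^{-2k}\le1/2$ of $\Psi$. Since $k\tau_A\le2$, we have
$1-(1-\tau_A)^k\ge k\tau_A/3$. Therefore
\begin{equation}\label{eq:out}
\int\gamma(\psi,\eta)\,\pi(d\psi)\ge\frac{k}{12\lambda\omega}.
\end{equation}
In particular, $\kappa\le N^C$.

\emph{Step 2: the atoms already present have a small total effect.} Let $\eta'$
be any configuration, and mark its quantities with a prime. Consider the atoms
$\psi\in\eta'$ with $\eta'-\psi\in\cB^\lambda$. For these,
$u_A(\eta'-\psi)=(1+\tau'_{A,\psi})u_A'$, where
\[
\tau'_{A,\psi}=\frac{(\one_A^\top R'_\lambda b_\psi)^2}
{u_A'(\lambda-b_\psi^\top R'_\lambda b_\psi)} .
\]
Applying \eqref{eq:tau} at $\eta'-\psi$ gives $\tau'_{A,\psi}\le2/k$. The
middle ratio in \eqref{eq:tau} equals $b_\psi^\top R'_\lambda b_\psi/\lambda$,
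so this quantity is at most $1/2$. Summing over the atoms considered,
\[
\sum_\psi\tau'_{A,\psi}\le\frac2{u_A'}\one_A^\top R_\lambda'
\Big(\lambda^{-1}\sum_{\psi\in\eta'}b_\psi b_\psi^\top\Big)R_\lambda'\one_A
\le2 .
\]
Now use $(1+\tau)^k-1\le4k\tau$ for $k\tau\le2$, together with
$\Psi(\eta'-\psi)\ge\Psi(\eta')$. This gives
\begin{equation}\label{eq:in}
\sum_\psi\gamma(\psi,\eta'-\psi)
\le4k\sum_A\frac{(u_A')^k}{\Psi(\eta')}\sum_\psi\tau'_{A,\psi}\le8k .
\end{equation}

\emph{Step 3: conclusion.} Drop the exponential factor in \eqref{eq:rho}. Since
$\lambda\ge\phi^{-2}$, on $\cB^\lambda$ we have
$1/\rho\le(1+\phi^2\lambda)^{1/2}\le\phi\sqrt{2\lambda}$. By \eqref{eq:out} and
\eqref{eq:in}, the sum in \eqref{eq:inflow} is at most
\[
\frac{96\,\lambda\omega\,\phi\sqrt{2\lambda}}{\bar J}
\le\frac{L^Cp^Kn\phi}{\bar J\sqrt\lambda}.
\]
These bounds decrease geometrically along $\lambda=2^i\lambda_0$. Their sum is
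at most $\delta/2$ if $C_3$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
Call $\eta$ \emph{good} if it lies outside the $3\delta$-repelling set
$\cB_1\cup\cB_2\cup\cB_3$. A good configuration satisfies
\begin{equation}\label{eq:good}
\max_A\one_A^\top R\one_A\le u^*_{\phi^{-2}}\le\lambda_0,\qquad
\|r\|_\cA\le(2C_1L\lambda_0)^{1/2}\le D/2 .
\end{equation}
By \eqref{eq:conj}, given $\eta$ we may write
\[
\mu-y=Z-r-\{I-(I-R)^{1/2}\}Z .
\]
The square of the matrix in braces is at most $R$. By \eqref{eq:good} and a
union bound, the last term has $\|\cdot\|_\cA$ at most
$C(L\lambda_0)^{1/2}\le D/2$, except with probability $\delta$. Hence
$\Pi(\mu-y\in U\mid\eta)\le\Pr(Z\in U^D)+\delta$, and
Lemma~\ref{lem:transfer} gives the first assertion.

For \eqref{eq:ks}, apply this to $U=\{v:\ip av\le t\|a\|\}$ and to its
complement. By \eqref{eq:dual}, passing to $U^D$ moves $t$ by at most
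$DV(a)/\|a\|$. Let $t$ run over the points $\Phi^{-1}(i\delta)$ with
$0<i\delta<1$, take a union bound, and use monotonicity between these points.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:rate} and \ref{thm:plm}}

Take $\delta=1/\log n$. With probability tending to one, $\|y\|^2\le Cn$ and
$\Delta\ge n^{-3}$, so that $N\le n^C$. Also \eqref{eq:design} holds with
$n_0=C\log n$, by a Chernoff bound over boxes with corners on a grid of mesh
$1/n$. Thus $D\le D_n$.

We treat both theorems together. For Theorem~\ref{thm:rate}, omit everything
involving $z$, $v$, $f_1$, $g_1$ and $w_1$, and put $d=0$ below. Let $\cR$ be
$\cR_n(f_0)+\cR_n(f_1)$ multiplied by a factor that tends to infinity. Choose
the factor so slowly growing that $\cR=o(n)$ and $\cR=o\{M_n\cR_n(f_0)\}$ in
Theorem~\ref{thm:rate}, and $\cR=o(\sqrt n)$ in Theorem~\ref{thm:plm}. Let
$g_0,g_1$ attain the infima in $\cR_n(f_0),\cR_n(f_1)$ to within $1$. Then
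$D_nV(g_i)\le\cR$. Put $w_0=\varepsilon+f_0-g_0$ and $w_1=v+f_1-g_1$, so that
\[
y=\theta_0z+g_0+w_0,\qquad z=g_1+w_1 .
\]

\paragraph{The noise.}
We split off a low-dimensional subspace, as in \cite{DHL}. Apply
Lemma~\ref{lem:approx} with $t=(\phi\log n)^{-2}$. Let $\cP$ project onto the
eigenvectors of $\omega\Sigma$ with eigenvalue at least $1$. Then
$\|(I-\cP)\one_A\|^2\le2t$ for all $A$. By \eqref{eq:hull},
\[
{\rm rank}\,\cP\le2\,{\rm tr}\{\omega\Sigma(I+\omega\Sigma)^{-1}\}
\le2\omega t=o(\cR).
\]
Markov's inequality and a sub-Gaussian union bound show that, with probability
tending to one,
\[
\|\cP\varepsilon\|+\|f_0-g_0\|\le\sqrt\cR,\qquad
\|(I-\cP)\varepsilon\|_\cA\le\zeta:=C\sqrt{t\log n}=o(1/\phi).
\]
The same bounds hold for $v$ and $f_1-g_1$. By \eqref{eq:dual}, for every
function $h$,
\begin{equation}\label{eq:noise}
|\ip{w_i}h|\le\sqrt\cR\,\|h\|+\zeta V(h),\qquad i=0,1 .
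\end{equation}
With probability tending to one we also have
\[
\|w_0\|^2=n\{\sigma_0^2+o(1)\},\qquad \|w_1\|^2=n\{\tau^2+o(1)\},\qquad
\ip{w_0}{w_1}=\ip\varepsilon v+O(\cR).
\]
Fix such data. The bounds below are uniform in $\sigma$ and in good $\eta$.

\paragraph{The conditional mean.}
Put $\Xi=\sum_j\widehat\beta_j^2/\phi^2$ and $R_*=R_{\phi^{-2}}$. The matrix
$I-R_*$ is bounded both by $I$ and by $\phi^2\sum_jb_jb_j^\top$. Splitting its
trace along $\cP$ gives
\[
\sum_j\ell_j\le{\rm tr}(I-R_*)\le{\rm rank}\,\cP+2t\phi^2J .
\]
Since $\eta\notin\cB_1$ and $t\phi^2\to0$, it follows that $J\le C(\cR+\Xi)$.

Let $d=\widehat\theta-\theta_0$ and $h=\widehat f-g_0+dg_1$. Then
$r=w_0-dw_1-h$. We have
$V(\widehat f)\le\sum_j|\widehat\beta_j|\le\phi(J+\Xi)$ and $\zeta\le D_n$.
Thus \eqref{eq:noise} becomes
\begin{equation}\label{eq:wh}
|\ip{w_i}h|\le\sqrt\cR\,\|h\|+o(1)\,\Xi+C(1+|d|)\cR .
\end{equation}
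By \eqref{eq:dual} and \eqref{eq:good}, $\ip r{g_i}=O(\cR)$. The identities
$\ip rz=\widehat\theta/\phi_0^2$ and $\ip r{\widehat f}=\Xi$ from
\eqref{eq:conj} therefore give
\begin{align}
d\,(\|w_1\|^2+\phi_0^{-2})&=\ip{w_0}{w_1}-\ip{w_1}h+O(\cR),\label{eq:d}\\
\|h\|^2+\Xi&=\ip{w_0-dw_1}h+O\{(1+|d|)\cR\}.\label{eq:h}
\end{align}
We have the crude bounds $\Xi\le\|y\|^2\le Cn$ and, since $\|r\|\le\|y\|$,
$\|h\|\le C(1+|d|)\sqrt n$. Inserting them in \eqref{eq:wh} and \eqref{eq:d}
gives $|d|\le C+o(1)|d|$, so $d=O(1)$. Now \eqref{eq:wh} and \eqref{eq:h} imply
\begin{equation}\label{eq:final}
\|h\|^2+\Xi+J=O(\cR).
\end{equation}

By \eqref{eq:conj}, $\E(\|\mu-\widehat\mu\|^2\mid\eta)={\rm tr}(I-R)\le J+1$.
For $z=0$, \eqref{eq:final} thus gives $\E(\|f-f_0\|^2\mid\eta)=O(\cR)$.
Markov's inequality and Lemma~\ref{lem:transfer} prove the first assertion of
Theorem~\ref{thm:rate}.

\paragraph{The linear coefficient.}
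Let $\cR=o(\sqrt n)$. Equations \eqref{eq:wh}, \eqref{eq:d} and
\eqref{eq:final} give $\widehat\theta=\widetilde\theta+o_P(n^{-1/2})$. Given
$\eta$, the precision of $\theta$ is $\phi_0^{-2}+z^\top R_*z$. By
\eqref{eq:good},
\[
g_1^\top R_*g_1\le V(g_1)^2\lambda_0=O(\cR^2)=o(n).
\]
Let $\mathbf B$ be the matrix with columns $b_j$. By \eqref{eq:noise},
\[
w_1^\top(I-R_*)w_1
=\max_\beta\{2\ip{w_1}{\mathbf B\beta}-\|\mathbf B\beta\|^2
-\|\beta\|^2/\phi^2\}\le\cR+\zeta^2\phi^2J=O(\cR).
\]
Hence $z^\top R_*z=n\{\tau^2+o(1)\}$. Restoring the scale $\sigma$, the
conditional law of $\tau\sqrt n(\theta-\widetilde\theta)/\sigma$ is Gaussian
with mean $o_P(1)$ and variance $1+o(1)$. Apply Lemma~\ref{lem:transfer} to
half-lines and their complements on a finite grid. It follows that the
distribution function of this variable under $\run$ converges uniformly to
$\Phi$.

\paragraph{The error variance.}
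In both theorems, \eqref{eq:final} and $d=o_P(1)$ show that, for good $\eta$,
$\|y-\mu\|^2/n$ tends to $\sigma_0^2$ in conditional probability. By
Lemma~\ref{lem:transfer}, there are $t_n\to0$ such that
$W_1=\{|\,\|y-\mu\|^2/n-\sigma_0^2|\le t_n\}$ satisfies $\run(W_1)\to1$.

Fix $t>0$ and put $W=W_1\cap\{|\sigma-\sigma_0|>t\}$. On $W_1$, the truncated
inverse-gamma full conditional of $\sigma^2$ concentrates at $\sigma_0^2$. So
the probability of $W$ given all parameters other than $\sigma$ is at most some
$\alpha_n\to0$. Since $P_3$ is the corresponding conditional expectation,
\[
\E[F^2\one_W]\le2\E[(P_3F)^2\one_W]+2\cE_3(F)\le2\alpha_n\E F^2+16\cE(F).
\]
Lemma~\ref{lem:fk} gives $\run(W)\to0$, and hence
$\run\{|\sigma-\sigma_0|>t\}\to0$. This completes the proofs of both
theorems. \qed

\subsection{Proof of Corollary \ref{cor:rates}}

In all three cases $D_n=o(\sqrt n)$. In (a), finite sums of box indicators
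approximate each component in $L^2$, so $\cR_n(f_0)=o(n)$. In (b), take
$g=f_0$.

In (c), each component has piecewise polynomial approximants $g_j$ of fixed
degree on the dyadic cubes of side $2^{-j}$, with $L^2$ error $O(2^{-js})$; see,
for example, the proof of \cite[Theorem 2]{PLO}. By scaling and equivalence of
norms, a polynomial restricted to a cube has variation at most a constant times
its mean absolute value on that cube. Thus
\[
V(g_j-g_{j-1})\le C2^{jK}\|g_j-g_{j-1}\|_{L^1}=O(2^{j(K-s)}),
\]
and $V(g_j)=O(2^{j(K-s)})$. The choice $2^j\asymp n^{1/(2s+K)}$ gives the
stated bound.

Coverage follows from \eqref{eq:ks}, from the consistency of $\sigma$ in
Theorem~\ref{thm:rate}, and from
$\ip a\varepsilon/(\sigma_0\|a\|)\sim\mathcal N(0,1)$. The last assertion
follows by comparing the bounds on $\cR_n$ with $\sqrt n$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

(a) Since $\|f_0\|\le1$, by contiguity we may take $y\sim\mathcal N(0,I)$.
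Condition on the atoms that are constant on the design, and let
$b_1,\dots,b_m$ be the others. Say that $b$ jumps at $i$ if its $i$th and
$(i+1)$th entries differ. Let $d_j$ be the distance from the first jump of
$b_j$ to the set formed by $0$, $n$, the jumps of $b_1,\dots,b_{j-1}$, and any
other jump of $b_j$.

On the $2d_j$ indices around this jump, all earlier atoms are constant, while
$b_j$ is one on half of them and zero on the rest. So the squared distance from
$b_j$ to the span of $\one,b_1,\dots,b_{j-1}$ is at least $d_j/2$. Each value
of $d_j$ has $\pi$-mass at most $Cj/n$. Splitting at $d_j=n/j$ and using
$\phi\le1$, we obtain
\begin{equation}\label{eq:occam}
\int(1+\phi^2d_j/2)^{-1/2}\pi(d\psi_j)\le\frac{C\sqrt j}{\phi\sqrt n},
\end{equation}
where the integral is over nonconstant atoms.

Let $\cP_m$ project onto the span of $\one,b_1,\dots,b_m$. Then
$y^\top(I-R)y\le\|\cP_my\|^2$. Hence the posterior odds of $m\ge1$ against
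$m=0$ are at most
\begin{equation}\label{eq:odds}
\sum_{m\ge1}\frac{\bar J^m}{m!}\int e^{\|\cP_my\|^2/2}
\prod_{j\le m}(1+\phi^2d_j/2)^{-1/2}\pi(d\psi_j).
\end{equation}
There are at most $n^{2m}$ such spans. With probability tending to one, all of
them satisfy $\|\cP_my\|^2\le Cm\log n$, for every $m$. For
$\|\cP_my\|^2=\chi\le Cm\log n$ we have
$e^{\chi/2}\le e^{Cm}e^{(1-1/\log n)\chi/2}$. The chi-square moment generating
function bounds the mean of the right side by $(C\log n)^m$. By
\eqref{eq:occam}, the mean of \eqref{eq:odds} on this event is at most
\[
\sum_{m\ge1}\frac1{\sqrt{m!}}
\Big(\frac{C\bar J\log n}{\phi\sqrt n}\Big)^m\to0 .
\]

(b) Let $W=\{\|r\|_\cA\le1/\phi\}$. On $W$ we have $|\widehat\beta_j|\le\phi$
by \eqref{eq:hull} and \eqref{eq:conj}. Also $\ell_j\le n\phi^2\le1/2$ for
large $n$, so \eqref{eq:rhoj} is at most $e$. By \eqref{eq:gnz},
$\E[J\one_W]\le e\bar J$. On the other hand, on $W$,
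\[
2n^2\bar J^{1/2}=\ip y\one\le1/\phi+nJ\phi,
\]
which forces $J\ge n\bar J$. Thus $\Pi(W)\le e/n$. Outside $W$, some
$\ip{\mu-y}{\one_A}$ has conditional mean exceeding $\bar J^{1/2}$ in absolute
value and variance at most $n=o(\bar J)$. The bound on $\|Z\|_\cA$ is
Kolmogorov's maximal inequality. \qed

\subsection{Proof of Theorem \ref{thm:slow}}

Put $m=\lfloor n^{1/8}\rfloor$, $p=2m$ and $\Delta=n^{-10}$. For
$1\le i,j\le m$, let cell $(i,j)$ be the point whose coordinates $i$ and $m+j$
equal $1$ and whose other coordinates equal $1-\Delta$. Let the reference cell
have all coordinates $1-\Delta$. Place $\lfloor n^{2/3}\rfloor$ observations in
each cell, and space the others evenly on the diagonal of $[0,1/2]^p$. Let the
response be $\phi=n^{-1/4}$ in the cells $(i,j)$ and zero elsewhere. Then
\eqref{eq:design} holds with $n_0=O(n^{11/12})$, and $D\le L^Cn^{11/24}$.

Call an atom \emph{rare} if it has a knot in $(1-\Delta,1]$. Before the cap is
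imposed, the rare atoms form a Poisson process of total intensity at most
$C\bar J\Delta\le n^{-9}$, independent of the other atoms $\eta_0$. Let $Z_0$
be the mean of $\det R(\eta_0)^{1/2}$ under this prior, and let $Z_1$ be the
mean of $w(\eta)\one\{J\le J_{\max}\}$.

With prior probability at least $\frac12(c\bar J\Delta/p)^m\ge\Delta^m$, the
rare atoms are exactly the $m$ vectors $\one\{x_l=1\}$, $l\le m$. These sum to
$y/\phi$. In that case $y^\top Ry\le m$ and
$\det R\ge(1+n\phi^2)^{-m}\det R(\eta_0)$. The cap costs at most a factor $2$,
because $Z_0\ge e^{-\bar J}$ and the Poisson tail beyond $n^2-m$ is
$o(e^{-\bar J})$. Hence $Z_1\ge n^{-11m}Z_0$ for large $n$.

Let $W_1$ be the event that each of the predictors $1,\dots,m$ carries a rare
atom. Define $W_2$ in the same way from $m+1,\dots,2m$. Let $W_0$ be the event
that neither holds or that there are at least $2m-1$ rare atoms. If neither
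holds, some cell $(i,j)$ and the reference cell agree on every atom, so
$y^\top Ry\ge\lfloor n^{2/3}\rfloor\phi^2/2$. Since $\det R\le\det R(\eta_0)$,
\[
\Pi(W_0)\le n^{11m}\{e^{-n^{1/6}/5}+n^{-9(2m-1)}\}\le n^{-6m}
\]
for large $n$.

The sets $W_1\setminus W_0$ and $W_2\setminus W_0$ are disjoint. By symmetry
they have equal posterior probability, which lies in $[1/3,1/2]$. A
configuration in the first has at most $m-2$ rare atoms on the predictors
$m+1,\dots,2m$. Changing one atom therefore cannot lead to $W_2$, and the chain
can leave $W_1\setminus W_0$ only through $W_0$.

Start from $\Pi(\,\cdot\mid W_1\setminus W_0)$. Its density is at most $3$, and
so is the density of every $X_t$. The chain reaches $W_0$ within $T$ steps with
probability at most $3Tn^{-6m}$. This tends to zero for
$T\le\exp(n^{1/8})$. \qed

\end{document}
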